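# A Short Proof for Unit Demand Envy-Free Pricing with General Supply Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** A seller faces $n$ unit demand consumers with known valuations, may produce any set of items in a given independence system, and seeks an envy-free outcome of maximum revenue. Im, Lu and Wang gave an $O(\alpha\log n)$-approximation, assuming an $\alpha$-approximation oracle for the largest set that is independent both in the system and in a transversal matroid. Their proof rests on Walrasian equilibria with reserve prices. We obtain the same guarantee from the same oracle without equilibria or reserve prices. We fix the number of sales, take a heaviest matching of that size, and charge shortest path distances. The same pricing lemma gives three further results when copies of an item are interchangeable. 1) With a weighted oracle that admits one partition matroid, the ratio is $\alpha H_n$, where $H_n$ is the $n$-th harmonic number. 2) With that oracle, there is a deterministic $(2f-1)\alpha$-approximation when each item type interests at most $f$ consumers. 3) With a weighted oracle for the system alone, the known randomized $2ek\alpha$-approximation follows when each consumer is interested in at most $k$ types.

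**Keywords** envy-free pricing, approximation, matching, shortest path

## 1 Introduction

A seller with limited resources must decide what to make and what to charge. The two decisions interact, because a low price may attract more consumers than the seller can serve. Envy-free pricing forbids such a shortage: every consumer must receive an option that he/she likes best at the posted prices.

Im, Lu and Wang [1] studied this problem for unit demand consumers, with the producible sets given by an arbitrary independence system. Following them, we call the general problem UD-C. In the bounded set size case (UD-BSS-C), each consumer is interested in at most $k$ types of items. In the bounded frequency case (UD-BF-C), each type interests at most $f$ consumers.

Their main result [1, Theorem 4] is an $O(\alpha\log n)$-approximation for UD-C, given an unweighted $\alpha$-approximation oracle for the system intersected with a transversal matroid. For a threshold $\lambda$, the oracle finds a producible set $B$ that can be matched to consumers at value at least $\lambda$ per item. The difficulty is to turn $B$ into an envy-free outcome with revenue $\lambda|B|/2$.

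The known solution, due to Guruswami *et al.* [2], has three layers. The first is the theory of Walrasian equilibria for unit demand markets [3]. The second is a reduction that enforces a reserve price $\lambda$ through auxiliary consumers. The third is an extra equilibrium condition, which makes unserved consumers take unsold items that they can afford, so that many items are sold.

*Our Results.* We remove these layers by fixing the quantity in place of the price. We sell exactly $t=\lceil |B|/2\rceil$ items along a heaviest $t$-edge matching. The price of an item is the least weight lost by a chain of moves that frees it. Such a chain leaves a matching with $t-1$ edges, and by optimality **any edge disjoint from that matching weighs at most the price**. Applied to an edge from an unserved consumer to the freed item, this shows that the consumer has no envy. Applied to an edge of the oracle's matching, it shows that the price is at least $\lambda$.

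The whole proof of the main result consists of Lemma 1 and Theorem 1. It takes from the literature only that weighted bipartite matchings and shortest paths can be computed in polynomial time, and it allows ties to be broken arbitrarily. Our algorithm makes the same oracle calls as that of [1] and differs in its pricing step. Its ratio is $2\alpha H_n$, where $H_n=\sum_{\ell=1}^n 1/\ell\leqslant 1+\ln n$. This is also the ratio that the calculation in [1] yields, written there as $2\alpha\ln n$.

Lemma 1 also yields the other two results of [1], one of them with a better constant. Table 1 lists the bounds together with the oracles they require.

**Table 1.** Approximation Ratios

| Problem | $\alpha$-Approximation Oracle | Ratio in [1] | This Paper |
|---|---|---|---|
| UD-C | Unweighted, with a transversal matroid | $2\alpha H_n$ | $2\alpha H_n$ (Theorem 1) |
| UD-C | Weighted, with a partition matroid | Not considered | $\alpha H_n$ (Theorem 2) |
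| UD-BSS-C | Weighted | $2ek\alpha$, randomized | $2ek\alpha$, randomized (Theorem 3) |
| UD-BF-C | Weighted, with a partition matroid | $ef\alpha$, randomized | $(2f-1)\alpha$, deterministic (Theorem 4) |

Note: The matroids are defined on the copies of the items. Theorems 2–4 use the convention that copies of one type are interchangeable.

*Related Works.* The enumeration of thresholds, the harmonic sum and the counting behind the factor 2 come from [1, 2]. Briest [4] showed, under a complexity assumption, that a ratio of $O(\log^\epsilon n)$ is unattainable for some $\epsilon>0$. A recent overview of unit demand envy-free pricing appears in [5].

Pricing an assignment by marginal values or by shortest paths is classical [3, 6, 7]. Arbib *et al.* [8] use shortest paths for envy-free pricing when every consumer is served and every item is sold. Lemma 1 applies this construction to a matching of prescribed size. Our contribution is the observation that prescribing the size does all the work of the reserve prices.

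Lowering the supply to raise prices is also the approach of Cheung and Swamy [9] for single-minded consumers. The closest relative of Theorem 2 is a harmonic revenue bound of D'Amico-Wong *et al.* [10], who repeatedly drop the cheapest trade in a platform market. Babaioff *et al.* [11] obtain a logarithmic bound for a monopolist facing one submodular buyer. The sampling in Section 4 goes back to [12, 13], and the weights used there are those of [1].

## 2 Preliminaries

### 2.1 Envy-Free Outcomes

There are $n$ consumers and $m$ types of items. Consumer $i$ has value $v_{ij}\geqslant 0$ for type $j$ and is *interested* in the types in $S_i=\{j\mid v_{ij}>0\}$. The set $M$ contains $n$ copies of each type. For a copy $x$ of type $j$ we write $v_{ix}=v_{ij}$.

Every pair $(i,x)\in[n]\times M$ is an *edge* of weight $v_{ix}$, even if this weight is zero. An allocation is a matching $W$, and $v(W)$ denotes its weight. An *outcome* is an allocation together with a price $p_j\in[0,\infty]$ for each type. A consumer $i$ who receives type $j$ has utility $v_{ij}-p_j$, and an unserved consumer has utility $0$. The *revenue* is the total price paid.

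**Definition 1** (Envy-Freeness). *An outcome is envy-free if the utility of each consumer $i$ is non-negative and at least $v_{ij}-p_j$ for every type $j$.*

In an envy-free outcome, a sale of value zero has price zero. It can be cancelled without affecting any utility or the revenue.

### 2.2 Supply Constraints and Oracles

The producible sets form an *independence system* $\mathcal I$, that is, a non-empty family of subsets of $M$ closed under taking subsets. Copies of one type are interchangeable, so membership in $\mathcal I$ depends only on the number of copies of each type. (Lemma 1 and Theorem 1 do not use this convention.)

An allocation or outcome is *feasible* if its allocated copies form a set in $\mathcal I$. Let OPT be the largest revenue of a feasible envy-free outcome, and let SW be the largest weight of a feasible allocation. Nobody pays more than his/her value, so $\mathrm{OPT}\leqslant\mathrm{SW}$.

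We use the three oracles of [1]. Each returns a solution whose objective value is at least $1/\alpha$ times the maximum.

- The *transversal oracle* receives a set $E'$ of edges. It maximizes $|B|$ over the sets $B\in\mathcal I$ that are covered by a matching in $E'$.
- The *weighted oracle* receives non-negative weights on $M$. It maximizes the weight of a set in $\mathcal I$.
- The *partition oracle* receives such weights and a partition of $M$. It maximizes the weight of a set in $\mathcal I$ that has at most one element in each part.

### 2.3 Selling a Fixed Number of Items

For $B\subseteq M$, let $w_t(B)$ be the largest weight of a matching that has at most $t$ edges and uses only copies in $B$. If $t\leqslant\min\{n,|B|\}$, this maximum is attained with exactly $t$ edges, since a smaller matching can be extended without losing weight. Such a matching is found by a minimum cost flow computation [14].

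**Lemma 1.** *Let $B\in\mathcal I$ and $1\leqslant t\leqslant\min\{n,|B|\}$. In polynomial time one can compute a feasible envy-free outcome $\mathrm{Sell}(B,t)$ that sells exactly $t$ copies from $B$, each sold copy $x$ at a price of at least*
$$w_t(B)-w_{t-1}(B\setminus\{x\}).$$
*In particular, its revenue is at least $t\,(w_t(B)-w_{t-1}(B))$.*

*Proof.* Take a $t$-edge matching $W$ into $B$ of weight $w_t(B)$. Rename the consumers and copies so that $W$ gives copy $i$ to consumer $i$ for $i\in[t]$. Let $0$ stand for receiving nothing, with $v_{i0}=0$. On the vertex set $\{0,1,\ldots,t\}$, draw an arc $i\to x$ of length $v_{ii}-v_{ix}$ for every $i\in[t]$ and $x\neq i$.

To *move along* a simple path or cycle means that, for each of its arcs $i\to x$, consumer $i$ gives up copy $i$ and takes $x$. The weight lost equals the length of the path or cycle. Moving along a cycle gives another $t$-edge matching into $B$, so no cycle has negative length. Hence the distance $p_x$ from $x$ to $0$ is attained by a simple path and is computable by the Bellman–Ford algorithm [14]. We allocate according to $W$ and charge $p_x$ for copy $x$. Note that $p_0=0$.

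The triangle inequality $p_i\leqslant(v_{ii}-v_{ix})+p_x$ says that
$$v_{ii}-p_i\geqslant v_{ix}-p_x\qquad\text{for all } i\in[t] \text{ and } 0\leqslant x\leqslant t. \tag{1}$$
So no served consumer prefers another sold copy, or nothing, to his/her own copy.

Now fix $x\in[t]$ and move along a shortest path from $x$ to $0$. The result is a matching $W_x$ with $t-1$ edges and weight $w_t(B)-p_x$. It leaves free the copy $x$ and all consumers $i>t$. Since $x$ is free,
$$p_x= w_t(B)-v(W_x)\geqslant w_t(B)-w_{t-1}(B\setminus\{x\})\geqslant 0 .$$
For $i>t$, adding $(i,x)$ to $W_x$ gives a $t$-edge matching, whose weight cannot exceed $w_t(B)$. Thus $v_{ix}\leqslant p_x$, and no unserved consumer prefers a sold copy to nothing.

Finally, if two sold copies have the same type, then (1), applied to each of their holders, shows that their prices agree. We use this as the price of the type, and price the types with no sale at $\infty$. The outcome is envy-free, and it is feasible because it sells a subset of $B$. □

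## 3 General Unit Demand Case

The algorithm tries every threshold and sells half of the set that the oracle returns. Here and below, an algorithm with nothing to sell outputs the empty allocation with all prices infinite.

> **Algorithm** Sell-Half for UD-C
> **Input**: the values $v_{ij}$ and a transversal oracle for $\mathcal I$.
> **For** each positive value $\lambda$ among the $v_{ij}$:
> 1) Let $B$ be the oracle's answer for the edges of weight at least $\lambda$.
> 2) If $B\neq\varnothing$, compute $\mathrm{Sell}(B,\lceil|B|/2\rceil)$.
>
> **Output**: the computed outcome of largest revenue.

**Theorem 1.** *Given an $\alpha$-approximate transversal oracle, Sell-Half computes in polynomial time a feasible envy-free outcome with revenue at least $\mathrm{SW}/(2\alpha H_n)$. It is therefore an $O(\alpha\log n)$-approximation for UD-C.*

*Proof.* There are at most $nm$ rounds. Feasibility, envy-freeness and the running time thus follow from Lemma 1. Let ALG be the revenue of the output. Let $\lambda_1\geqslant\cdots\geqslant\lambda_q$, where $q\leqslant n$, be the positive edge weights in a feasible allocation of weight SW.

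Consider the round $\lambda=\lambda_\ell$. The $\ell$ heaviest edges of that allocation cover a set in $\mathcal I$, so the oracle returns a set with $|B|\geqslant\ell/\alpha$. This set is covered by a matching $U$ of $|B|$ edges, each of weight at least $\lambda_\ell$.

Put $t=\lceil|B|/2\rceil$. A matching with at most $t-1$ edges has at most $2t-2<|B|$ endpoints, so some edge of $U$ can be added to it. Hence $w_t(B)-w_{t-1}(B)\geqslant\lambda_\ell$, and Lemma 1 gives $\mathrm{ALG}\geqslant t\lambda_\ell\geqslant \ell\lambda_\ell/(2\alpha)$. Therefore
$$\mathrm{OPT}\leqslant\mathrm{SW}=\sum_{\ell=1}^q\lambda_\ell\leqslant\sum_{\ell=1}^q\frac{2\alpha}{\ell}\,\mathrm{ALG}\leqslant 2\alpha H_n\cdot\mathrm{ALG}.\qquad\square$$

This completes the proof of the main result. The rest of the paper gives further uses of Lemma 1.

A partition oracle removes both the thresholds and the factor 2. Give the $i$-th copy of type $j$ the weight $v_{ij}$, and let the $i$-th part consist of the $i$-th copies of all types. Assign to consumer $i$ the element, if any, that the oracle selects from part $i$. Because copies are interchangeable, every feasible allocation can be put in this form without changing its weight. One oracle call therefore yields
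$$\text{a feasible allocation } U \text{ with } v(U)\geqslant \mathrm{SW}/\alpha. \tag{2}$$

**Theorem 2.** *With one call to an $\alpha$-approximate partition oracle, one can compute in polynomial time a feasible envy-free outcome with revenue at least $\mathrm{SW}/(\alpha H_n)$.*

*Proof.* Let $B$ be the set of copies allocated in (2), so that $|B|\leqslant n$. Output the best of the outcomes $\mathrm{Sell}(B,t)$ for $1\leqslant t\leqslant|B|$, and call its revenue ALG. By Lemma 1,
$$\frac{\mathrm{SW}}{\alpha}\leqslant w_{|B|}(B)=\sum_{t=1}^{|B|}\big(w_t(B)-w_{t-1}(B)\big)\leqslant\sum_{t=1}^{|B|}\frac{\mathrm{ALG}}{t}\leqslant H_n\cdot\mathrm{ALG}.\qquad\square$$

If each type simply has a fixed stock, as in [2], the oracle's task is a weighted bipartite matching problem. Then $\alpha=1$ and the ratio is $H_n$. No smaller factor holds against SW. With one type in unlimited supply and values $1,1/2,\ldots,1/n$, we have $\mathrm{SW}=H_n$ and $\mathrm{OPT}=1$.

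## 4 Bounded Set Size

In both special cases, the method of [1] finds a submarket in which each consumer wants a single type. It then shows that revenue does not drop when the other consumers return. Lemma 1 already prices for all consumers, so this second step becomes a pigeonhole argument.

**Definition 2** (Private Allocation). *An allocation $U$ is private if no consumer served by $U$ is interested in a type allocated by $U$ other than the type he/she receives.*

**Lemma 2.** *Let $U$ be a feasible private allocation that assigns $s_j$ copies of each type $j$, all to consumers who value $j$ at $\rho_j$ or more. From $U$ one can compute in polynomial time a feasible outcome that is envy-free for all $n$ consumers and has revenue at least $\sum_j s_j\rho_j$.*

*Proof.* We may assume $U\neq\varnothing$. Let $B$ be its set of copies and let $t=|B|$, so that $\mathrm{Sell}(B,t)$ sells all of $B$. Fix $x\in B$ of type $j$. Take a matching that attains $w_{t-1}(B\setminus\{x\})$ and delete its edges of weight zero.

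In this matching, the $s_j$ consumers whom $U$ assigns to type $j$ can hold only copies of type $j$. Just $s_j-1$ such copies are available, so one of these consumers is free and can be given $x$. Hence $w_t(B)\geqslant w_{t-1}(B\setminus\{x\})+\rho_j$. By Lemma 1, the price of $x$ is at least $\rho_j$. □

For UD-BSS-C, we find a private allocation using the sampling and the weights of [1].

> **Algorithm** Sample-Types for UD-BSS-C
> **Input**: the values $v_{ij}$ and a weighted oracle for $\mathcal I$.
> 1) Put each type in $Y$ independently with probability $1/k$. Let $X_j=\{i\mid S_i\cap Y=\{j\}\}$.
> 2) List the values $v_{ij}$ for $i\in X_j$, padded with zeros, as $r_{j,1}\geqslant\cdots\geqslant r_{j,n}$. Let $F_j(0)=0$ and $F_j(a)=\max_{1\leqslant s\leqslant a}s\,r_{j,s}$.
> 3) Give the $\ell$-th copy of type $j$ the weight $F_j(\ell)-F_j(\ell-1)$ and call the oracle. Let $a_j$ be the number of copies of $j$ returned.
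> 4) Let $s_j\geqslant0$ be least with $F_j(s_j)=F_j(a_j)$. For each $j$, assign $s_j$ of the returned copies of $j$ to the $s_j$ consumers in $X_j$ who value $j$ most.
>
> **Output**: the outcome of Lemma 2 for this allocation.

**Theorem 3.** *Suppose that $|S_i|\leqslant k$ for all $i$. Given an $\alpha$-approximate weighted oracle, Sample-Types computes in polynomial time a feasible envy-free outcome with expected revenue at least $\mathrm{OPT}/(2ek\alpha)$.*

*Proof.* If $s_j\geqslant1$, its minimality gives $F_j(a_j)=s_jr_{j,s_j}>0$, so $X_j$ has at least $s_j$ members. The sets $X_j$ are disjoint, so step 4 defines an allocation. It is feasible, and it is private because it uses only types in $Y$. By Lemma 2, the revenue is at least $\sum_jF_j(a_j)$.

We compare this sum with the weight of the oracle's answer. Fix a type and drop its index. The $\ell$-th copy weighs at most $r_\ell$, because $F(\ell)=\max\{F(\ell-1),\ell r_\ell\}$ and $F(\ell-1)\geqslant(\ell-1)r_\ell$. Among any $a\geqslant1$ copies, those of index at most $a$ weigh at most $F(a)$ in total. The others weigh at most $ar_a\leqslant F(a)$ in total. So the revenue is at least half the weight of the oracle's answer.

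It remains to exhibit a heavy set in $\mathcal I$. Fix an optimal outcome with no sale of value zero. Say that its sale of type $j$ to consumer $i$ *survives* if $i\in X_j$. This has probability at least $\frac1k(1-\frac1k)^{k-1}\geqslant\frac1{ek}$.

If $c_j$ sales of type $j$ survive, they bring in at most $F_j(c_j)$, since each of these buyers values $j$ at no less than its price. The set consisting of the first $c_j$ copies of each type $j$ belongs to $\mathcal I$ and has weight $\sum_jF_j(c_j)$. Its expected weight is thus at least $\mathrm{OPT}/(ek)$. The oracle loses a factor of at most $\alpha$, and the theorem follows. □

## 5 Bounded Frequency

For UD-BF-C, a coloring of the allocation in (2) replaces the sampling used in [1]. We assume the partition oracle on $M$, as in [1, Theorem 7]. The algorithm there happens to query only partitions of the types, whereas our query separates the copies of a type.

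Two distinct edges of an allocation *conflict* if the consumer of one is interested in the type of the other.

> **Algorithm** Color-Edges for UD-BF-C
> **Input**: the values $v_{ij}$ and a partition oracle for $\mathcal I$.
> 1) Compute $U$ as in (2) and delete its edges of weight zero.
> 2) Color the edges of $U$ with $2f-1$ colors so that conflicting edges get different colors.
>
> **Output**: the outcome of Lemma 2 for the heaviest color class.

**Theorem 4.** *Suppose that each type interests at most $f$ consumers. Given an $\alpha$-approximate partition oracle, the deterministic algorithm Color-Edges computes in polynomial time a feasible envy-free outcome with revenue at least $\mathrm{SW}/((2f-1)\alpha)$.*

*Proof.* The type of an edge of $U$ interests the consumer of that edge and at most $f-1$ others. Hence any $s\geqslant1$ edges of $U$ contain at most $(f-1)s$ conflicting pairs, and one of these edges conflicts with at most $2f-2$ of the rest. Remove such an edge, color the rest recursively, and give the removed edge a color not used on the edges in conflict with it. This carries out step 2.

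Each color class is a feasible private allocation. It uses each type at most once, because two edges of the same type conflict. Lemma 2, with $\rho_j$ equal to the weight of the edge of type $j$, therefore gives revenue at least the weight of the class. The heaviest class weighs at least $v(U)/(2f-1)\geqslant\mathrm{SW}/((2f-1)\alpha)$. □

## 6 Conclusions

For unit demand consumers, a heaviest matching with $t$ edges can be sold without envy at prices no lower than the gain in optimal weight from $t-1$ edges to $t$. Under the oracle assumption of [1], this fact and a count of endpoints prove the $O(\alpha\log n)$-approximation. The item-by-item form of the same fact handles the two bounded cases. We do not know whether the ratio $\alpha H_n$ of Theorem 2 can also be reached with the unweighted transversal oracle.
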